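# Optimal Estimation and Linearity Detection in the Partially Linear Panel Model under Strong Mixing Alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Boukai and Shang (2019) estimate an additive panel model with fixed effects, and detect its linear components, in two settings. Either the regressors have a joint density over time that is bounded above and below, or they are geometrically strongly mixing and the number of periods $T$ far exceeds the number of spline knots. We ask what mixing alone delivers, down to $T=2$. For every mixing rate $\alpha(t)$ we find the worst-case spectrum of the within-transformed spline design, and we derive matching minimax bounds for four statistical problems. When $T$ is fixed, Stone's rate for the regression function and the root-$N$ rate for the linear coefficients are attainable if and only if $\sum_t t\,\alpha(t)<\infty$. Ingster's rate for linearity detection is attainable if and only if $\sum_t t^3\alpha(t)<\infty$. Under geometric mixing, two periods therefore suffice for all three problems, whereas the classical pointwise rate holds if and only if $T\gtrsim\log N$. The procedures do not use the mixing rate.

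## 1 Introduction

A fixed-effects regression learns only from the movement of the regressors within individuals. In a linear model a little movement is enough. In a nonparametric model the movement has to reveal every function in a growing space. Kernel and series methods for such panels are developed in Baltagi and Li (2002), Henderson, Carroll and Li (2008) and Mammen, Støve and Tjøstheim (2009). Su and Jin (2012) and Zhao, Liu and Shang (2021) treat interactive effects. The analyses known to us secure enough movement by assuming a joint density across periods, by assuming that the transformed design is well conditioned, or by letting $T$ grow.

Liu, Boukai and Shang (2019), henceforth LBS, place two of these devices side by side. They study an additive model in which an unknown subset of the components is linear. For fixed $T$ they require the joint density of all $pT$ regressors of an individual to be bounded above and below. For diverging $T$ they require only a one-period density and geometric strong mixing, but the number of knots must be $o(T)$. At the usual bandwidth, $T$ must then grow like a power of $N$. Neither setting covers a short panel whose regressors cannot cross their whole range in one period. How long does a panel really have to be if its regressors are only known to mix?

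We answer this question in the minimax sense. The central fact is spectral: at worst, a fraction of about $\alpha(t)$ of the eigenvalues of the within-transformed spline design lies below $(1+t/T)^{-2}$. A short panel can thus be ill conditioned, but only in a few directions. Estimation depends on the sum of the inverse eigenvalues, linearity detection on the sum of their squares, and pointwise estimation on the largest one. This gives three different thresholds. Under the geometric mixing assumed by LBS, the rates of Stone (1985) and Ingster (1993) hold from $T=2$ onwards. The norm equivalence on which their large-panel proofs rest holds exactly when $T$ is at least of the order of the logarithm of the number of knots.

Apart from LBS, the closest work we know is Jochmans and Weidner (2019). They express the precision of fixed-effect regressions on a given finite network through its Laplacian. The within norm is also a Laplacian form, but we must control its whole spectrum from a mixing rate alone.

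Several of our tools are borrowed. The link between decay of dependence and Poincaré-type inequalities is due, for Markov semigroups, to Röckner and Wang (2001). Grigor'yan (1994) bounds higher eigenvalues through the behaviour of small sets. We use the inverse mixing rate as in Doukhan, Massart and Rio (1994), a covariance inequality of the type proved by Dehling and Philipp (1982), and the truncation method of Maz'ya (1985). Our estimators follow the optimal recovery approach of Melkman and Micchelli (1979) and Donoho (1994). The least favourable regressors are related to the renewal examples of Davydov (1973), and the reductions to testing are standard (Ingster and Suslina, 2003; Tsybakov, 2009). To our knowledge, the spectral bound, its sharpness and the resulting minimax rates are new.

Section 2 gives the model and Section 3 the procedures. Section 4 states the main theorems, and Section 5 translates them into the required panel length. All proofs are in the Appendix.

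**Notation:** Put $n=NT$. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle_2$ refer to Lebesgue measure. For a vector, $|\cdot|_r$ is the $\ell^r$ norm and $|\cdot|=|\cdot|_2$. Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on the fixed quantities in the assumptions but not on $N$ or $T$.

## 2 Partially Linear Panel Model with Unknown Structure

For $i=1,\dots,N$ and $t=1,\dots,T$, with $T\ge2$, we observe $\mathbf Z_{it}\in[0,1]^p$ and
$$Y_{it}=f_0(\mathbf Z_{it})+\eta_i+\epsilon_{it}.$$
The fixed effects $\eta_i$ are unrestricted.

Fix an integer $m\ge1$. Let $\mathcal H$ be the space of functions $g(\mathbf z)=\sum_{j=1}^pg_j(z_j)$ whose components lie in the Sobolev space $W^{m,2}[0,1]$ and have integral zero. Its norm is
$$\|g\|_{\mathcal H}^2=\sum_j\big(\|g_j\|_2^2+\|g_j^{(m)}\|_2^2\big).$$
As in LBS, each component splits orthogonally into a linear and a nonlinear part:
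$$g_j(z)=\beta_j(g)(z-\tfrac12)+g_{j,\sim}(z),\qquad \beta_j(g)=12\int_0^1(z-\tfrac12)g_j(z)\,dz .$$
Our four targets are the function $f_0\in\mathcal H$, the set $J_{\rm lin}=\{j:f_{0,j,\sim}=0\}$, the coefficient $\beta_j(f_0)$, and the value $f_{0,j}(z_0)$ at a fixed $z_0\in(0,1)$.

Write $\bar g_i=T^{-1}\sum_tg(\mathbf Z_{it})$ and
$$\zeta_i(g,f)=\frac1T\sum_{t=1}^T\big(g(\mathbf Z_{it})-\bar g_i\big)\big(f(\mathbf Z_{it})-\bar f_i\big),\qquad \langle g,f\rangle_{NT}=\frac1N\sum_{i=1}^N\zeta_i(g,f).$$
The empirical and population within norms are given by $\|g\|_{NT}^2=\langle g,g\rangle_{NT}$ and $\|g\|^2=\mathbb E\|g\|_{NT}^2$. The empirical notation also applies to arrays such as $Y$ and $\epsilon$. The fixed effects drop out of $\langle Y,g\rangle_{NT}$.

## 3 Penalized Estimation

### 3.1 Centralized Spline

Let $\Theta_M\subset\mathcal H$ be the additive centralized spline space of LBS with degree $m$ and $M$ equal knot intervals. Its components are the splines of degree $m$ with integral zero, so its dimension is $p(M+m-1)$. We work in the large space $\Theta=\Theta_n$ and leave all smoothing to a penalty.

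### 3.2 Weighted Penalized Estimator

The estimator gives extra weight to the smooth directions that the within transformation nearly removes. For $h>0$ define
$$B_h(g)=\|g\|_2^2-h^{2m}\|g\|_{\mathcal H}^2,\qquad \mathcal C_h=\{g\in\mathcal H:B_h(g)\ge0\}.$$
Call $h$ *admissible* if $\|g\|_{NT}>0$ for every nonzero $g\in\Theta\cap\mathcal C_h$.

For admissible $h$, the form $B_h$ is negative definite on the kernel of $\|\cdot\|_{NT}$ in $\Theta$. Hence $\Theta$ is the direct sum of this kernel and its $B_h$-orthogonal complement. Choose a $\langle\cdot,\cdot\rangle_{NT}$-orthonormal basis $e_1,e_2,\dots$ of the complement that diagonalizes $B_h$, with $\mu_k=B_h(e_k)$ nonincreasing. Let $\mu(h)=(\mu_1,\dots,\mu_D)$ list the positive values. Discarding the nonpositive terms of $B_h$ gives
$$\|g\|_2^2\le G_h(g):=\sum_{k\le D}\mu_k\langle g,e_k\rangle_{NT}^2+h^{2m}\|g\|_{\mathcal H}^2,\qquad g\in\Theta. \tag{3.1}$$
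Define
$$\widehat f_h=\operatorname*{argmin}_{g\in\Theta}\Big\{\sum_{k\le D}\mu_k\langle Y-g,e_k\rangle_{NT}^2+h^{2m}\|g\|_{\mathcal H}^2\Big\}.$$

For $r=1,2$, let $\widehat h_r$ minimize
$$\Delta_r(h)=h^{2m}+|\mu(h)|_r/n$$
over the admissible $h\in\{2,1,\frac12,\frac14,\dots\}$ with $h\ge n^{-1/(2m)}$, and let $\widehat\Delta_r$ be the minimum. Both depend on the regressors only. The value $h=2$ is always admissible and has $D=0$, so $\widehat\Delta_r\le4^m$. We estimate $f_0$ by $\widehat f=\widehat f_{\widehat h_1}$.

### 3.3 Linearity Detection

Split the individuals into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Treating each group as a panel of its own, compute $\widehat f_{\widehat h_2}$, and call the results $\widehat f^{(1)}$ and $\widehat f^{(2)}$. Let $\widehat\Delta$ be the larger of the two values of $\widehat\Delta_2$. For a constant $\tau\ge1$, set
$$W_j=\big\langle\widehat f^{(1)}_{j,\sim},\widehat f^{(2)}_{j,\sim}\big\rangle_2,\qquad \widehat J=\{j:W_j\le\tau\widehat\Delta\}.$$

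### 3.4 Linear Coefficients and Function Values

For the two scalar targets we plug in the lightly penalized within estimator
$$\widetilde f=\operatorname*{argmin}_{g\in\Theta}\big\{n\|Y-g\|_{NT}^2+\|g\|_{\mathcal H}^2\big\}. \tag{3.2}$$
If component $j$ is known to be linear, we add the constraint $g_{j,\sim}=0$.

## 4 Asymptotic Theory

Fix a sequence $\frac14\ge\alpha(1)\ge\alpha(2)\ge\cdots$ tending to zero. For $u>0$ put
$$L(u)=\min\{t\ge1:\alpha(t)\le u\},\qquad \Lambda(u)=1+L(u)/T .$$
Thus $\Lambda(u)$ compares the time needed to mix to accuracy $u$ with the length of the panel. It is nonincreasing in $u$.

### 4.1 Spectrum of the Within Transformation

**Assumption 1.**

(i) For each $i$, the observed regressors are a segment of a strictly stationary sequence $(\mathbf Z_{it})_{t\in\mathbb Z}$. These sequences are independent across $i$.

(ii) For some $a>1$, each $\mathbf Z_{i0}$ has a density on $[0,1]^p$ with values in $[a^{-1},a]$.

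(iii) For all $i$, $t\ge1$, $E\in\sigma(\mathbf Z_{is}:s\le0)$ and $E'\in\sigma(\mathbf Z_{is}:s\ge t)$, we have $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le\alpha(t)$.

**Remark 1.** This is the large-panel design of LBS, with a general mixing rate and no requirement that $T$ diverge. The laws may differ across individuals, and $(\mathbf Z_{i1},\mathbf Z_{i2})$ need not have a density. Part (iii) concerns the underlying process at all lags. Positive bounds at the observed lags alone would allow the regressor to be frozen on a small set, where $f_0$ would not be identified.

For a finite-dimensional function space $V$, let $\lambda_1(V)\le\lambda_2(V)\le\cdots$ be the eigenvalues of the form $\|\cdot\|^2$ relative to $\|\cdot\|_2^2$ on $V$.

**Theorem 1.** *Let $N\ge1$ and $T\ge2$ be arbitrary.*

*(a) Suppose Assumption 1 holds, and every $g\in V$ satisfies $\int g=0$ and $\|g\|_\infty\le A\|g\|_2$. Then for all $k\le\dim V$,*
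$$\lambda_k(V)\ge\frac1{72a}\,\Lambda\Big(\frac{k}{16aA^2}\Big)^{-2}.$$
*In particular, $\lambda_k(\Theta_M)\ge c\,\Lambda(ck/M)^{-2}$.*

*(b) For every $M\ge C$ there is a design satisfying Assumption 1 for which $\lambda_k(\Theta_M)\le C\,\Lambda(Ck/M)^{-2}$ simultaneously for all $k$.*

Under geometric mixing, the worst-case smallest eigenvalue is therefore of order $(1+\log M/T)^{-2}$. LBS prove that $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent on $\Theta_M$ when $M=o(T)$. By Theorem 1, the exact condition for equivalence uniformly over designs is $\log M=O(T)$. Even when this fails, $\sum_k\lambda_k^{-1}=O(M)$, as for independent regressors.

### 4.2 Minimax Rates

For $r\in\{1,2,\infty\}$ and $0<h\le1$, define
$$S_r(h)=\Big|\big(\Lambda(kh)^2\big)_{1\le k\le1/h}\Big|_r,\qquad h_r=\sup\{h\in(0,1]:nh^{2m}\le S_r(h)\}.$$
Since $S_r$ is nonincreasing,
$$nh^{2m}\le S_r(h)\ \text{ for }h<h_r,\qquad S_r(h)<nh^{2m}\ \text{ for }h_r<h\le1. \tag{4.1}$$
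The definitions also give $n^{-1/(2m)}\le h_\infty\le h_2\le h_1$ and $h_1^{2m+1}\ge1/(2n)$. Moreover, $h_1\to0$ as $n\to\infty$.

**Assumption 2.**

(i) Given the observed regressors $\mathcal Z$, the vectors $(\epsilon_{i1},\dots,\epsilon_{iT})$ are independent across $i$, have mean zero, and have covariance matrices at most $\sigma^2I_T$, where $\sigma>0$.

(ii) $f_0\in\mathcal H$ and $\|f_0\|_{\mathcal H}\le R$, where $R>0$.

**Assumption 3.** $N\to\infty$ and $Th_\infty^{2m-1}\log n\to0$.

**Remark 2.** Assumption 2 imposes strict exogeneity, as is usual for within estimation in short panels. Unlike LBS, we measure smoothness on the Sobolev scale. Assumption 3 lets us pass from population to sample quantities. We verify in Section A.4 that it holds in each of the following cases:

(a) $T$ is bounded and $\alpha(t)=O(t^{-\gamma})$ for some $\gamma>0$;

(b) $T\le N^b$ for some $b<2m-1$, and $\alpha(t)=O(t^{-1/(2m-1)})$.

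At the bandwidth $n^{-1/(2m+1)}$, the conditions of LBS force $T=o(N^{m-1/2})$, which falls under (b).

Let $\mathcal P$ be the class of all models satisfying Assumptions 1 and 2 with the given $a,\alpha,\sigma,R$. Let $\mathcal P(\rho)$ be the subclass in which each $\|f_{0,j,\sim}\|_2$ is either zero or at least $\rho$. Infima below are over all procedures.

**Theorem 2.** *Under Assumption 3,*
$$\inf_{\check f}\sup_{\mathcal P}\mathbb E\|\check f-f_0\|_2^2\asymp h_1^{2m},$$
*and $\widehat f$ attains this rate.*

LBS keep the nonlinear components at a fixed distance from linearity. The next theorem finds the smallest distance that can be allowed.

**Theorem 3.** *Suppose Assumption 3 holds, and let $0<\delta<1/2$. There are constants $C_\delta,c_\delta>0$, and a threshold $\tau$ depending only on $(\delta,p,R,\sigma)$, such that for large $N$,*
$$\sup_{\mathcal P(C_\delta h_2^m)}\mathbb P(\widehat J\ne J_{\rm lin})\le\delta,\qquad \inf_{\check J}\sup_{\mathcal P(c_\delta h_2^m)}\mathbb P(\check J\ne J_{\rm lin})\ge\frac12-\delta .$$

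**Theorem 4.** *Under Assumption 3, the minimax mean squared error is of order*

*(a) $h_1^{2m+1}$ for $\beta_j(f_0)$ over $\mathcal P$;*

*(b) $h_\infty^{2m-1}$ for $f_{0,j}(z_0)$ over $\mathcal P$;*

*(c) $n^{-1}$ for $\beta_j(f_0)$ over the models in $\mathcal P$ with $j\in J_{\rm lin}$.*

*The estimators of Section 3.4 attain these rates.*

Parts (a) and (c) measure the price of unobserved linearity. A slope known to belong to a linear component can be estimated at the root-$n$ rate even under slow mixing. Without that knowledge, the worst-case error can be of larger order.

**Remark 3.** The lower bounds hold with i.i.d. Gaussian errors and a known regressor law common to all individuals. For bounded $T$ they do not need Assumption 3. The upper bounds concern the procedures of Section 3. We make no claim that the SCAD estimator of LBS attains them.

## 5 Required Length of the Panel

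For regressors that are independent over time, $h_r$ is of order $\bar h_r=n^{-1/(2m+1/r)}$. We call the resulting rates *classical*.

**Corollary 1.** *Let $T\ge2$ be fixed, and let the mixing rate be arbitrary.*

*(a) The rate $N^{-m/(2m+1)}$ for $f_0$ is attainable uniformly over $\mathcal P$ if and only if $\sum_tt\,\alpha(t)<\infty$. The same is true of the rate $N^{-1/2}$ for $\beta_j(f_0)$.*

*(b) Linearity detection at a separation of order $N^{-2m/(4m+1)}$ is possible if and only if $\sum_tt^3\alpha(t)<\infty$.*

*When a series diverges, the corresponding classical rates fail along a subsequence of $N$ for one fixed regressor process.*

**Corollary 2.** *Let $\alpha(t)\asymp\varrho^t$ with $0<\varrho<1$, and let $2\le T\le N^b$ with $b<2m-1$. Then the rates for $f_0$, for $\beta_j(f_0)$ and for linearity detection are classical. The minimax mean squared error for $f_{0,j}(z_0)$ is of order*
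$$\Big\{\frac1{NT}\Big(1+\frac{\log N}{T}\Big)^2\Big\}^{(2m-1)/(2m)} .$$

**Corollary 3.** *Let $\alpha(t)\asymp t^{-\gamma}$ with $\gamma>0$. Then*
$$h_r\asymp\begin{cases}\bar h_r+(NT^3)^{-1/(2m+2/\gamma)},&\gamma\ne2r,\\[2pt] \bar h_r\,\big(1+T^{-2}\log^{1/r}n\big)^{1/(2m+1/r)},&\gamma=2r.\end{cases}$$

Under Assumption 3, these results give the smallest order of $T$ at which each classical rate holds. In the table, rates are on the root mean square scale and $x_+=\max(x,0)$.

| Problem | Classical rate | $T$ needed, geometric mixing | $T$ needed, $\alpha(t)\asymp t^{-\gamma}$ |
|---|---|---|---|
| Function $f_0$ | $n^{-m/(2m+1)}$ | $2$ | $n^{(2-\gamma)_+/\{2\gamma(2m+1)\}}$, $\gamma\ne2$ |
| Coefficient $\beta_j$ | $n^{-1/2}$ | $2$ | $n^{(2-\gamma)_+/\{2\gamma(2m+1)\}}$, $\gamma\ne2$ |
| Linearity detection | $n^{-2m/(4m+1)}$ | $2$ | $n^{(4-\gamma)_+/\{2\gamma(4m+1)\}}$, $\gamma\ne4$ |
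| Value $f_{0,j}(z_0)$ | $n^{-(2m-1)/(4m)}$ | $\log N$ | $n^{1/(2m\gamma)}$ |

At the excluded exponents $\gamma=2$ and $\gamma=4$, the required order is $(\log n)^{1/\gamma}$.

## Appendix

Besides textbook facts, we use three published results.

**(F1)** (Ibragimov, 1962.) If two real random variables are bounded by one and generate $\sigma$-fields with strong mixing coefficient at most $\alpha$, then their covariance is at most $4\alpha$ in absolute value.

**(F2)** (Grothendieck's inequality; see Krivine, 1979, for the constant.) Suppose a real matrix satisfies $|\sum d_{kl}s_ks'_l|\le1$ for all scalars $s_k,s'_l\in[-1,1]$. Then $|\sum d_{kl}\langle x_k,y_l\rangle|\le2$ for all $x_k,y_l$ in the unit ball of a Hilbert space.

**(F3)** (Tropp, 2012, Theorem 1.1.) Let $X_i$ be independent symmetric $d\times d$ matrices with $0\preceq X_i\preceq BI$ and $\sum_i\mathbb EX_i=I$. Then $\mathbb P\{\lambda_{\min}(\sum_iX_i)\le1/2\}\le d\,e^{-1/(8B)}$.

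### A.1 Proof of Theorem 1(a)

**Lemma A.1.** *Under Assumption 1, for every bounded $g$, every $i$ and every $t\ge1$,*
$$\mathbb E\{g(\mathbf Z_{it})-g(\mathbf Z_{i0})\}^2\le72(1+t/T)^2\,\mathbb E\zeta_i(g,g).$$

*Proof.* Let $d(t)$ be the square root of the left side. By stationarity, $d$ is subadditive. Put $q=\lfloor T/2\rfloor\ge T/3$. For $1\le k\le q$, inserting $\bar g_i$ gives
$$(T-k)d(k)^2=\sum_{s=1}^{T-k}\mathbb E\{g(\mathbf Z_{i,s+k})-g(\mathbf Z_{is})\}^2\le4T\,\mathbb E\zeta_i(g,g).$$
Thus $d(k)^2\le8\,\mathbb E\zeta_i(g,g)$. Any $t$ is a sum of $\lceil t/q\rceil\le3(1+t/T)$ such lags. ∎

**Lemma A.2.** *Under Assumption 1, if $\Phi=(\phi_1,\dots,\phi_k)$ satisfies $|\Phi|\le A$ everywhere, then*
$$\Big|\sum_{l\le k}\operatorname{Cov}\{\phi_l(\mathbf Z_{i0}),\phi_l(\mathbf Z_{it})\}\Big|\le8A^2\alpha(t).$$

*Proof.* By uniform approximation, we may assume that $\Phi$ equals $x_u$ on the set $E_u$ of a finite partition. Put $d_{uv}=\operatorname{Cov}\{1_{E_u}(\mathbf Z_{i0}),1_{E_v}(\mathbf Z_{it})\}$. By (F1), $|\sum d_{uv}s_us'_v|\le4\alpha(t)$ for scalars in $[-1,1]$. The sum in the lemma equals $\sum d_{uv}\langle x_u,x_v\rangle$, so (F2) applies. ∎

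*Proof of Theorem 1(a).* Let $\Phi$ consist of the first $k$ eigenfunctions, orthonormal for $\|\cdot\|_2$. Then
$$|\Phi(\mathbf z)|=\sup_{|x|=1}x^\top\Phi(\mathbf z)\le A.$$
Since $\int\phi_l=0$, we have $\operatorname{Var}\phi_l(\mathbf Z_{i0})\ge a^{-1}\min_x\int(\phi_l-x)^2=a^{-1}$. Take $t=L(k/(16aA^2))$. Lemma A.2 gives
$$\mathbb E|\Phi(\mathbf Z_{it})-\Phi(\mathbf Z_{i0})|^2\ge2k/a-16A^2\alpha(t)\ge k/a .$$
Apply Lemma A.1 to each coordinate and average over $i$. This yields
$$k/a\le72(1+t/T)^2\sum_{l\le k}\lambda_l\le72(1+t/T)^2k\lambda_k .$$
For $\Theta_M$ we may take $A^2=CM$, by the equivalence of norms for polynomials on each knot interval. ∎

### A.2 Proof of Theorems 2–4: Upper Bounds

In this section Assumptions 1–3 hold and $N$ is large. All bounds are uniform over $\mathcal P$. Define
$$Q(g)=n\|g\|^2+\|g\|_{\mathcal H}^2,\qquad \widehat Q(g)=n\|g\|_{NT}^2+\|g\|_{\mathcal H}^2 .$$

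**Lemma A.3.** *There is $c_0\in(0,1]$ with the following property. If $h\le1$ and $V\subset\mathcal C_h$ is a $k$-dimensional subspace, then $k\le1/(c_0h)$, and some nonzero $g\in V$ satisfies*
$$\|g\|_2^2\le72a\,\Lambda(c_0kh)^2\|g\|^2 .$$
*Moreover, every $g\in\mathcal H$ satisfies*
$$\|g\|_2^2\le Ch_\infty^{2m}Q(g),\qquad \|g\|_\infty^2\le Ch_\infty^{2m-1}Q(g). \tag{A.1}$$

*Proof.* Rescale the Sobolev embedding to intervals of length $h$, and use $\|g\|_2^2=\sum_j\|g_j\|_2^2$. This gives
$$\|g\|_\infty\le C\big(h^{-1/2}\|g\|_2+h^{m-1/2}\|g\|_{\mathcal H}\big). \tag{A.2}$$
Thus Theorem 1(a) applies to $V$ with $A^2=C_1/h$, for some $C_1\ge1$. An orthonormal basis $\Phi$ of $V$ satisfies $k=\int|\Phi|^2\le A^2$. The first two claims follow with $c_0=1/(16aC_1)$.

Now take $h=2h_\infty/c_0$. If $g\notin\mathcal C_h$, then $\|g\|_2^2\le h^{2m}\|g\|_{\mathcal H}^2$. If $g\in\mathcal C_h$, the case $k=1$ and (4.1) give
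$$\|g\|_2^2\le72a\,\Lambda(2h_\infty)^2\|g\|^2\le Ch_\infty^{2m}\,n\|g\|^2 .$$
This proves the first bound in (A.1). The second follows from (A.2) with $h=h_\infty$. ∎

**Lemma A.4.** *The event $\Omega=\{\widehat Q\ge Q/2\text{ on }\Theta\}$ has probability at least $1-n^{-2}$. There is a constant $C_2$ such that, on $\Omega$, we have $\|g\|_{NT}^2\ge\|g\|^2/4$ whenever $h\ge C_2h_\infty$ and $g\in\Theta\cap\mathcal C_h$.*

*Proof.* The form $\widehat Q$ has mean $Q$ and is the sum of the independent forms
$$X_i(g)=T\zeta_i(g,g)+\|g\|_{\mathcal H}^2/N.$$
We have $\zeta_i(g,g)\le\|g\|_\infty^2$ and $1/N=T/n\le Th_\infty^{2m-1}$. So (A.1) gives $X_i\le CTh_\infty^{2m-1}Q$. Apply (F3) in a $Q$-orthonormal basis of $\Theta$, whose dimension is $O(n)$. Assumption 3 then yields the probability bound.

For the second claim, (A.1) gives $\|g\|_{\mathcal H}^2\le h^{-2m}\|g\|_2^2\le Q(g)/4$ if $C_2$ is large. Hence $n\|g\|_{NT}^2=\widehat Q(g)-\|g\|_{\mathcal H}^2\ge Q(g)/4$. ∎

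**Lemma A.5.** *We can write $f_0=f_*+f^\circ$ with $f_*\in\Theta$, $\|f_*\|_{\mathcal H}\le3R$ and $\|f^\circ\|_\infty\le2R\sqrt{p/n}$. Linear components of $f_0$ are reproduced exactly in $f_*$.*

*Proof.* Let $s_j$ be the spline whose $m$th derivative is the average of $f_{0,j}^{(m)}$ on each knot interval, and whose lower derivatives at $0$ agree with those of $f_{0,j}$. Then $\|s_j^{(m)}\|_2\le\|f_{0,j}^{(m)}\|_2$. The function $(f_{0,j}-s_j)^{(m-1)}$ vanishes at every knot, so by Cauchy–Schwarz it is bounded by $n^{-1/2}\|f_{0,j}^{(m)}\|_2$. By integration, the same bound holds for $f_{0,j}-s_j$. Take $f_{*,j}=s_j-\int s_j$. ∎

**Lemma A.6.** *Let $h\ge n^{-1/(2m)}$ be admissible, and define the operator*
$$\Gamma=\mathbb E\{(\widehat f_h-f_0)\otimes(\widehat f_h-f_0)\mid\mathcal Z\}$$
*on $L^2$. Then $\operatorname{tr}\Gamma\le C\Delta_1(h)$ and $\|\Gamma\|_{\rm HS}\le C\Delta_2(h)$, where $C$ depends only on $(p,R,\sigma)$.*

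*Proof.* For a function or array $g$, put $\mathcal Tg=(\sqrt{\mu_k}\langle g,e_k\rangle_{NT})_{k\le D}$. For $y\in\mathbb R^D$, let $Uy$ minimize $|y-\mathcal Tg|^2+h^{2m}\|g\|_{\mathcal H}^2$ over $\Theta$. The map $U$ is linear, and
$$\widehat f_h-f_0=\big\{(U\mathcal Tf_*-f_*)+U\mathcal Tf^\circ-f^\circ\big\}+U\mathcal T\epsilon .$$

Writing $G_h(\cdot,\cdot)$ for the bilinear form of $G_h$, the normal equations are $G_h(Uy,g)=y^\top\mathcal Tg$ for $g\in\Theta$. Taking $g=Uy$ and using (3.1) gives
$$\|Uy\|_2\le G_h(Uy)^{1/2}\le|y|.$$
The normal equations also give $G_h(f_*-U\mathcal Tf_*,g)=h^{2m}\langle f_*,g\rangle_{\mathcal H}$. In the same way, this implies $\|f_*-U\mathcal Tf_*\|_2\le h^m\|f_*\|_{\mathcal H}$.

Bessel's inequality gives $|\mathcal Tf^\circ|^2\le|\mu(h)|_\infty\|f^\circ\|_\infty^2$. Since $1/n\le h^{2m}$, the term in braces has squared $L^2$ norm at most $C(h^{2m}+|\mu(h)|_\infty/n)$.

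By Assumption 2(i),
$$\operatorname{Var}(\langle\epsilon,g\rangle_{NT}\mid\mathcal Z)\le\sigma^2\|g\|_{NT}^2/n. \tag{A.3}$$
So $\mathcal T\epsilon$ is conditionally centered, with covariance at most $\sigma^2\operatorname{diag}(\mu(h))/n$. As $U$ is a contraction, both bounds follow. ∎

**Lemma A.7.** *On $\Omega$, $\widehat\Delta_r\le Ch_r^{2m}$ for $r=1,2$.*

*Proof.* Put $C_3=\max(C_2,2/c_0)$ and take a grid point $h\in[C_3h_r,2C_3h_r)$. It is admissible by Lemmas A.3 and A.4.

For $k\le D$, the span of $e_1,\dots,e_k$ lies in $\mathcal C_h$, and on this span
$$\|g\|_2^2\ge B_h(g)\ge\mu_k\|g\|_{NT}^2\ge\mu_k\|g\|^2/4 .$$
Lemma A.3 therefore gives $D\le1/(c_0h)$ and $\mu_k\le288a\,\Lambda(c_0kh)^2$. Since $c_0h>h_r$, (4.1) yields $|\mu(h)|_r\le288a\,S_r(c_0h)\le Cnh^{2m}$. ∎

*Proof of the upper bound in Theorem 2.* The bandwidth $\widehat h_1$ is a function of $\mathcal Z$. Lemmas A.4, A.6 and A.7 give
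$$\mathbb E\|\widehat f-f_0\|_2^2\le C\,\mathbb E\widehat\Delta_1\le C(h_1^{2m}+4^mn^{-2})\le Ch_1^{2m}.\qquad∎$$

*Proof of the upper bound in Theorem 3.* Each group has at least $n/3$ observations. By the monotonicity of $S_r$, its critical bandwidths are at most $3^{1/(2m)}h_r$. Hence Assumption 3 holds for both groups, and $\widehat\Delta\le C_4h_2^{2m}$ with probability tending to one.

Put $u=f_{0,j,\sim}$ and $v_s=\widehat f^{(s)}_{j,\sim}-u$ for $s=1,2$. Then
$$W_j-\|u\|_2^2=\langle u,v_1+v_2\rangle_2+\langle v_1,v_2\rangle_2 .$$
The map $g\mapsto g_{j,\sim}$ is an $L^2$ contraction. By Lemma A.6, the conditional second moment operators $\Gamma_s$ of $v_s$ satisfy $\|\Gamma_s\|_{\rm HS}\le C\widehat\Delta$. By conditional independence, $\mathbb E(\langle v_1,v_2\rangle_2^2\mid\mathcal Z)=\operatorname{tr}(\Gamma_1\Gamma_2)$. Therefore
$$\mathbb E\{(W_j-\|u\|_2^2)^2\mid\mathcal Z\}\le C\big(\widehat\Delta\|u\|_2^2+\widehat\Delta^2\big).$$

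If $u=0$ or $\|u\|_2^2\ge2\tau\widehat\Delta$, Chebyshev's inequality shows that $j$ is misclassified with conditional probability at most $C/\tau$. Choose $\tau$ with $pC/\tau\le\delta/2$, and take $C_\delta^2=2\tau C_4$. ∎

**Lemma A.8.** *Every $g\in\mathcal H$ satisfies $\beta_j(g)^2\le Ch_1^{2m+1}Q(g)$. If $g_{j,\sim}=0$, then $\beta_j(g)^2\le CQ(g)/n$.*

*Proof.* For $l\ge1$, choose $x_l$ with
$$\operatorname{Leb}\{g>x_l\}\le2^{-l}\le\operatorname{Leb}\{g\ge x_l\}.$$
This sequence is nondecreasing, and $x_1$ is a median. Put
$$y_l=x_{l+1}-x_l,\qquad g^{[l]}=\min\{(g-x_l)_+,y_l\},\qquad u_l=2^{-l}/(8a^2).$$

The function $g^{[l]}$ vanishes on a set of measure at least $1/2$ and equals $y_l$ on a set of measure at least $2^{-l-1}$. Take $t=L(u_l)$. The probability that $\mathbf Z_{i0}$ lies in the first set and $\mathbf Z_{it}$ in the second is at least $2u_l-\alpha(t)\ge u_l$. Lemma A.1, averaged over $i$, gives
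$$y_l^2u_l\le72\,\Lambda(u_l)^2\|g^{[l]}\|^2. \tag{A.4}$$

We have $\sum_l|g^{[l]}(\mathbf z)-g^{[l]}(\mathbf z')|\le|g(\mathbf z)-g(\mathbf z')|$ and
$$\zeta_i(g,g)=\frac1{2T^2}\sum_{s,t}\{g(\mathbf Z_{is})-g(\mathbf Z_{it})\}^2.$$
It follows that $\sum_l\|g^{[l]}\|^2\le\|g\|^2$.

Let $h=2h_1$, and let $l_0$ be the first $l$ with $u_l<2h$. For $l<l_0$, the interval $(u_l/2,u_l]$ contains at least $u_l/(4h)$ multiples of $h$. These intervals are disjoint, so
$$\sum_{l<l_0}u_l\Lambda(u_l)^2\le4hS_1(h)\le4nh^{2m+1}.$$
By (A.4), Cauchy–Schwarz and (A.1),
$$\int(g-x_1)_+\le\sum_{l<l_0}2^{-l}y_l+2^{1-l_0}\|g\|_\infty\le C\big(h^{m+1/2}\sqrt n\,\|g\|+h\|g\|_\infty\big)\le Ch^{m+1/2}Q(g)^{1/2}.$$
The same argument applies to $-g$ with median $-x_1$. Since $|\beta_j(g)|\le6\int|g-x_1|$, the first claim follows.

Suppose now that $g_j$ is linear with slope $\beta\ne0$. Under Lebesgue measure, $g$ then has a density bounded by $1/|\beta|$. As $\operatorname{Leb}\{x_1\le g\le x_2\}\ge1/4$, we get $y_1\ge|\beta|/4$. Then (A.4) with $l=1$ gives $\beta^2\le C\|g\|^2$. ∎

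*Proof of the upper bounds in Theorem 4.* Let $F$ be the linear functional in question. It satisfies $|F(g)|\le3\|g\|_\infty$ on $\mathcal H$. Let $v$ represent $F$ with respect to $\widehat Q$ on the space over which (3.2) is minimized. This space contains $f_*$.

The normal equations give $F(\widetilde f)=n\langle Y,v\rangle_{NT}$, while $F(f_*)=n\langle f_*,v\rangle_{NT}+\langle f_*,v\rangle_{\mathcal H}$. Hence
$$F(\widetilde f)-F(f_0)=n\langle\epsilon,v\rangle_{NT}+n\langle f^\circ,v\rangle_{NT}-\langle f_*,v\rangle_{\mathcal H}-F(f^\circ).$$
By (A.3) and Lemma A.5, the conditional mean squared error is at most $C\{\widehat Q(v)+1/n\}$.

Now $\widehat Q(v)=\sup_gF(g)^2/\widehat Q(g)$. This is always bounded by a constant, by (A.2) with $h=1$. On $\Omega$ it is at most $2\sup_gF(g)^2/Q(g)$. Parts (a) and (c) follow from Lemma A.8, and part (b) from (A.1). ∎

### A.3 Proof of Theorem 1(b) and Theorems 2–4: Lower Bounds

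The least favourable regressor is usually redrawn in every period, but it occasionally crosses a short interval in many small steps. A bump supported on that interval then changes very little between periods.

Fix the coordinate $j$ and put $\kappa=\max\{16,\,2a/(a-1)\}$. Consider a finite or countable family of disjoint intervals $I_k\subset[0,1]$ of lengths $w_k$, together with integers $\ell_k\ge0$, such that
$$\sum_kw_k\le\frac1\kappa,\qquad \sum_{k:\,\ell_k>t/4}w_k\le\frac{\alpha(t)}\kappa\quad\text{for all }t\ge1. \tag{A.5}$$
Call $I_k$ a *track* if $\ell_k\ge1$. Define a process $(\mathbf Z_t)$, with $j$th coordinate $X_t$, as follows.

1. Independently for each track $k$ and each $s\in\mathbb Z$, *propose* with probability $w_k/\ell_k$ a trip of length $\ell_k$ occupying the times $s,\dots,s+\ell_k-1$.
2. *Carry out* a proposed trip if it overlaps no other proposed trip of at least the same length. The trips carried out are then disjoint.
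3. At the $l$th time of a trip carried out on track $k$, draw $X_t$ uniformly from the $l$th of $\ell_k$ consecutive equal parts of $I_k$. At all other times, draw $X_t$ uniformly from the complement of the tracks.
4. Draw the other coordinates uniformly. The draws in steps 3 and 4 use auxiliary uniform variables, independent over time and coordinates and independent of the proposals.

Different individuals receive independent copies of this process.

**Lemma A.9.** *This design satisfies Assumption 1.*

*Proof.* Stationarity is clear. A proposed trip on track $k$ is cancelled with probability at most
$$\sum_{k':\,\ell_{k'}\ge\ell_k}(\ell_k+\ell_{k'})\frac{w_{k'}}{\ell_{k'}}\le\frac2\kappa .$$
Thus the density of $X_t$ lies in $[1-2/\kappa,1]$ on the tracks and in $[1,(1-1/\kappa)^{-1}]$ elsewhere. This gives (ii).

For (iii), fix $t\ge1$. Let $E_0$ be the event that some proposed trip longer than $t/4$ meets $[0,t]$. By (A.5),
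$$\mathbb P(E_0)\le\sum_{\ell_k>t/4}(t+\ell_k)\frac{w_k}{\ell_k}\le\frac{5\alpha(t)}\kappa .$$

The value $\mathbf Z_s$ is determined by the auxiliary variables at time $s$, the proposals containing $s$, and the proposals overlapping those. Suppose that $E_0$ does not occur.

- A proposal containing a time $s\le0$ ends before $t/4$. So every proposal relevant to such a time starts before $t/2$.
- A proposal containing a time $s\ge t$ starts after $3t/4$. Any proposal overlapping it either starts after $t$, or meets $[0,t]$ and has length at most $t/4$. So every proposal relevant to such a time starts after $t/2$.

Off $E_0$, therefore, the past agrees with a version built only from the proposals starting before $t/2$, and the future agrees with a version built from the remaining proposals. These two versions are independent. The mixing coefficient at lag $t$ is thus at most $3\mathbb P(E_0)\le\alpha(t)$. ∎

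Let $\varphi\ge0$ be the B-spline of degree $m$ with equally spaced knots and support $[0,1]$, scaled so that $\|\varphi\|_2=1$. It is Lipschitz on $\mathbb R$. Let $\varphi_k$ be its copy on $I_k$, with unit $L^2$ norm. For finitely supported $\theta$, put
$$g_\theta=\sum_k\theta_k\varphi_k,\qquad f_\theta(\mathbf z)=g_\theta(z_j)-\int g_\theta.$$
The support of $g_\theta$ has measure at most $1/16$, and $1+12(z-\frac12)^2\le4$. By Cauchy–Schwarz, the projection of $g_\theta$ on the affine functions has squared norm at most $|\theta|^2/4$. Hence
$$\|f_\theta\|_2\ge\|f_{\theta,j,\sim}\|_2\ge|\theta|/2. \tag{A.6}$$

**Lemma A.10.** *Let $\widehat p_k$ be the fraction of the $n$ observations whose $j$th coordinate lies in $I_k$. Almost surely, for all finitely supported $\theta$,*
$$\|f_\theta\|_{NT}^2\le C\sum_k\frac{\theta_k^2}{(1+\ell_k/T)^2}\,\frac{\widehat p_k}{w_k}.$$

*Proof.* It suffices to treat the indices with $\ell_k<T$ and those with $\ell_k\ge T$ separately. For the first group, bound the squared within norm by the empirical mean of $g_\theta^2$, and use $\varphi_k^2\le C/w_k$.

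For the second group, put $b=\sum_k|\theta_k|w_k^{-1/2}\ell_k^{-1}1_{I_k}$. We claim that
$$|g_\theta(X_{t+1})-g_\theta(X_t)|\le C\{b(X_t)+b(X_{t+1})\}.$$
If $t$ and $t+1$ belong to the same trip on track $k$, then $|X_{t+1}-X_t|\le2w_k/\ell_k$, and $\varphi_k$ has Lipschitz constant $Cw_k^{-3/2}$. Otherwise, $X_t$ is off the tracks or in the last part of one, and $X_{t+1}$ is off the tracks or in the first part of one. Since $\varphi_k$ vanishes at the ends of $I_k$, we have $|g_\theta|\le Cb$ at both points. This proves the claim.

Consequently,
$$\zeta_i(f_\theta,f_\theta)\le\Big(\sum_{t<T}|g_\theta(X_{i,t+1})-g_\theta(X_{it})|\Big)^2\le CT^2\cdot\frac1T\sum_{t\le T}b(X_{it})^2 .$$
Averaging over $i$ completes the proof. ∎

Given $h\in(0,1]$, we now use the family
$$w_k=w=h/\kappa,\qquad \ell_k=\lfloor L(kh)/4\rfloor,\qquad 1\le k\le1/h. \tag{A.7}$$
If $\ell_k>t/4$, then $L(kh)>t$, and so $kh<\alpha(t)$. Hence (A.5) holds.

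Write $\Lambda_k=\Lambda(kh)$. We have $\Lambda_k\le4(1+\ell_k/T)$ and $\mathbb E\widehat p_k\le aw$. Lemma A.10 and scaling give
$$\|f_\theta\|^2\le C\sum_k\theta_k^2/\Lambda_k^2,\qquad \|f_\theta\|_{\mathcal H}\le Ch^{-m}|\theta|. \tag{A.8}$$

*Proof of Theorem 1(b).* Take $h=\kappa(m+1)/M$ and align the intervals with the knots, so that $f_\theta\in\Theta_M$. For $k\le1/h$, restrict $\theta$ to its first $k$ coordinates. On the resulting $k$-dimensional space, (A.6) and (A.8) give $\|f_\theta\|^2\le C\Lambda_k^{-2}\|f_\theta\|_2^2$. The min-max principle gives the claim. For $k>1/h$, we have $\Lambda(kh)\le3/2$ and $\lambda_k\le a$. ∎

*Proof of the lower bounds in Theorems 2–4.* Take the design (A.7), i.i.d. $\mathrm N(0,\sigma^2)$ errors, $f_0=f_\theta$ and $\eta_i=-T^{-1}\sum_tf_\theta(\mathbf Z_{it})$. Call the resulting law $\mathbb P_\theta$. By (A.8),
$$\operatorname{KL}(\mathbb P_\theta,\mathbb P_{\theta'})=\frac{n\|f_{\theta-\theta'}\|^2}{2\sigma^2}\le Cn\sum_k\frac{(\theta_k-\theta'_k)^2}{\Lambda_k^2}. \tag{A.9}$$
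In each of the next four cases, $h=h_r/2$ and $S_r=S_r(h)$, so that $nh^{2m}\le S_r$. Also $|\theta|\le\nu h^m$ for a small constant $\nu$, so that $\|f_\theta\|_{\mathcal H}\le R$.

*The function ($r=1$).* Let $\theta_k=\pm\nu h^m\Lambda_k/\sqrt{S_1}$, so that $|\theta|=\nu h^m$. By (A.9), changing one sign gives a divergence of at most $C\nu^2$. For small $\nu$ and uniformly random signs, Pinsker's inequality shows that any rule misjudges each sign with probability at least $1/4$.

Given an estimator $\check f$, let $f_{\check\theta}$ be a nearest member of the family. By (A.6), $|\check\theta-\theta|\le4\|\check f-f_\theta\|_2$. The average risk is therefore at least $c\nu^2h^{2m}$.

*The coefficient ($r=1$).* Place the intervals in $[3/4,1]$ and let $\theta_k=\nu h^m\Lambda_k^2/S_1$. Then $\sum_k\theta_k=\nu h^m$ and $\operatorname{KL}(\mathbb P_\theta,\mathbb P_0)\le C\nu^2$. On the other hand,
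$$\beta_j(f_\theta)\ge3\sqrt w\Big(\int\varphi\Big)\sum_k\theta_k\ge c\nu h^{m+1/2}.$$
Le Cam's two-point argument gives Theorem 4(a).

*The value ($r=\infty$).* Keep only $I_1$, center it at $z_0$, and let $\theta_1=\nu h^m$. Then $\operatorname{KL}(\mathbb P_\theta,\mathbb P_0)\le C\nu^2$, and for large $N$,
$$f_{\theta,j}(z_0)=\nu h^m\Big\{w^{-1/2}\varphi(\tfrac12)-w^{1/2}\int\varphi\Big\}\ge c\nu h^{m-1/2}.$$
This gives Theorem 4(b).

*Detection ($r=2$).* Let $\theta_k=\xi_k\rho_k$, where the $\xi_k$ are independent uniform signs and $\rho_k=\nu h^m\Lambda_k^2/S_2$. Then $|\theta|=\nu h^m$. By (A.6), $\mathbb P_0$ and all the $\mathbb P_\theta$ belong to $\mathcal P(\nu h^m/2)$.

Define the matrix $\mathbf A$ by
$$\mathbf A_{kl}=n\rho_k\rho_l\langle\varphi_k,\varphi_l\rangle_{NT}/\sigma^2.$$
Lemma A.10 gives $0\preceq\mathbf A\preceq C\operatorname{diag}\{n\rho_k^2\widehat p_k/(w\Lambda_k^2)\}$.

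Independence across individuals gives $\mathbb E\widehat p_k^2\le a^2w^2+aw/N$. Moreover, $Nw\to\infty$. Under Assumption 3 this follows from $1/(Nh_\infty)\le Th_\infty^{2m-1}$, and for bounded $T$ it follows from $h_2\ge n^{-1/(2m)}$. Therefore
$$\mathbb E\|\mathbf A\|_{\rm HS}^2\le Cn^2\sum_k\rho_k^4/\Lambda_k^4=C\nu^4(nh^{2m}/S_2)^2\le C\nu^4 .$$

Given $\mathcal Z$, the likelihood ratio of the mixture with respect to $\mathbb P_0$ has second moment $\mathbb E\exp(\xi^\top\mathbf A\xi')$, where $\xi'$ is an independent copy of $\xi$. Since $\cosh x\le e^{x^2/2}$, replacing each sign vector in turn by a standard Gaussian vector does not decrease this expectation. If $\|\mathbf A\|_{\rm HS}^2\le1/2$, the second moment is therefore at most
$$\det(I-\mathbf A^2)^{-1/2}\le\exp\big(\|\mathbf A\|_{\rm HS}^2\big).$$
It follows that the conditional total variation distance is at most $2\|\mathbf A\|_{\rm HS}$. This bound is trivial when $\|\mathbf A\|_{\rm HS}^2>1/2$.

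The distance between the mixture and $\mathbb P_0$ is thus at most $C\nu^2$. Choosing $\nu$ with $C\nu^2\le2\delta$ proves the lower bound in Theorem 3.

Finally, for Theorem 4(c), take i.i.d. uniform regressors and compare $f_0=0$ with $f_0=\nu n^{-1/2}(z_j-\frac12)$. The divergence is at most $C\nu^2$. ∎

**Remark A.1.** The lower bounds also hold if the fixed effects are required to be nonrandom constants. Give them an i.i.d. $\mathrm N(0,v)$ prior, independent of the regressors. As $v\to\infty$, the resulting law is within $o(1)$ in total variation of $\mathbb P_\theta$ with independent $\mathrm N(0,v)$ individual intercepts added. Adding such noise cannot increase any of the distances used above.

### A.4 Proof of Remark 2 and Corollaries 1–3

*Proof of Remark 2.* If $\alpha(t)=O(t^{-\gamma})$, then $\Lambda(h)^2\lesssim1+T^{-2}h^{-2/\gamma}$. Hence
$$h_\infty\lesssim n^{-1/(2m)}+(NT^3)^{-1/(2m+2/\gamma)}.$$
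This settles (a). With $\gamma=1/(2m-1)$ it gives
$$Th_\infty^{2m-1}\lesssim(T/N^{2m-1})^{1/(2m)}+(T/N^{2m-1})^{1/(6m-2)},$$
which settles (b). ∎

*Proof of Corollary 1.* Let $r\in\{1,2\}$. The inequality defining $h_r$ can be written as $(h/\bar h_r)^{2mr+1}\le hS_r(h)^r$. By monotonicity,
$$\int_h^1\Lambda(u)^{2r}du\le hS_r(h)^r\le\int_0^1\Lambda(u)^{2r}du. \tag{A.10}$$
Since $L(u)>t$ exactly when $u<\alpha(t)$,
$$\int_0^1L(u)^{2r}du=1+\sum_{t\ge1}\{(t+1)^{2r}-t^{2r}\}\alpha(t).$$

For fixed $T$ we have $\Lambda\asymp L$. Thus $h_r\asymp\bar h_r$ if $\sum_tt^{2r-1}\alpha(t)<\infty$, and $h_r/\bar h_r\to\infty$ otherwise. In the first case $\alpha(t)=O(t^{-2})$, so Assumption 3 holds and the upper bounds apply. In the second case the lower bounds apply, since they do not need Assumption 3 when $T$ is bounded.

To obtain a single process, use for each $s=1,2,\dots$ the family (A.7) at a sample size $N_s$, with $2^s\kappa$ in place of $\kappa$. Place these families in disjoint parts of $[3/4,1]$. Their union satisfies (A.5), and so defines one process. The lower bound proofs apply to the $s$th family, with constants that depend on $s$ but not on $N_s$ or on the other families. Since $h_r/\bar h_r\to\infty$, we can choose $N_s$ so that the lower bound exceeds $s$ times the classical rate. ∎

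*Proof of Corollary 2.* Assumption 3 holds by Remark 2(b). We have $L(u)\asymp\log(e/u)$ on $(0,1]$. So (A.10) gives $h_r\asymp\bar h_r$ for $r=1,2$, uniformly in $T$. Since $n^{-1/(2m)}\le h_\infty\le h_1$, we have $\log(1/h_\infty)\asymp\log N$. Applying (4.1) at $h_\infty/2$ and $2h_\infty$ gives $nh_\infty^{2m}\asymp(1+\log N/T)^2$. Now use Theorems 2–4. ∎

*Proof of Corollary 3.* Here $L(u)\asymp u^{-1/\gamma}$ on $(0,1]$, so
$$S_r(h)\asymp h^{-1/r}+T^{-2}h^{-2/\gamma}\,\big|(k^{-2/\gamma})_{k\le1/h}\big|_r .$$
The last norm is of order $1$ if $\gamma<2r$, of order $\log^{1/r}(e/h)$ if $\gamma=2r$, and of order $h^{2/\gamma-1/r}$ if $\gamma>2r$. Solving $nh^{2m}\asymp S_r(h)$ gives the stated orders. ∎
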